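\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,tikz,float,hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Ruleset}[Theorem]{Ruleset}
\newtheorem{Open}{Open}

\newcommand{\Pclass}{\mathcal{P}}
\newcommand{\Nclass}{\mathcal{N}}
\newcommand{\fc}{\textsc{flag coloring}}
\newcommand{\nk}{\textsc{node kayles}}
\newcommand{\at}{\textsc{avoid true}}

\begin{document}

\title{Less vexing vexillology: a short proof that\\ Flag Coloring on graphs is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burke and Tennenhouse proved that the impartial flood-filling game \fc\ is PSPACE-complete on graphs, for any palette of two or more colors. We give a short proof by a reduction from \nk, in which the parity of a single count enforces all of the rules. The only endgames needed are stars and collections of pendants and $4$-cycles sharing a vertex. The reduction has linear size and produces connected, two-colored graphs of radius two.
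\end{abstract}

\section{Introduction}\label{sec:intro}

This section recalls the game \fc\ and the earlier work on which we draw. In Sect.~\ref{sec:results} we solve one small family of positions, and in Sect.~\ref{sec:complexity} we use it to prove that the game on general graphs is PSPACE-complete. Sect.~\ref{sec:conclusion} records two questions that the proof does not answer.

Our games are finite and \emph{impartial}: two players alternate, and the available moves do not depend on whose turn it is. We use \emph{normal play}, so a player with no move loses. The positions one move away from a given position are its \emph{options}. The \emph{outcome class} of a position is $\Nclass$ if the player about to move can force a win, and $\Pclass$ otherwise. Thus a position is in $\Nclass$ exactly when it has an option in $\Pclass$. No further theory is needed; see \cite{ANW} for an introduction to the subject.

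The complexity of flood filling has been studied for the puzzle \textsc{Flood-It} \cite{CJMS} and for partisan games such as \textsc{The Honey-Bee Game} \cite{FW} and \textsc{Paintbucket} \cite{SS}. Burke and Tennenhouse \cite{BT} introduced the impartial game \fc\ and proved it PSPACE-complete by a reduction from \at. Theirs is the only earlier proof we know. Its endgames consist of two vertices joined by many paths of length up to six. The values of these positions fill nine tables, and are established by an induction with many cases. Our reduction never reaches these positions. It replaces their analysis with one count modulo $2$ (Lemma~\ref{lemma:parity}), and the only result we use without proof is Schaefer's theorem on \nk\ \cite{Schaefer}.

Several ingredients are borrowed. The graphs $T_{p,d}$ of Sect.~\ref{sec:results} come from \cite{BT}, as does the plan of absorbing chosen vertices into a hub and answering any stray move by collapsing the graph to a known endgame. Our two hubs resemble the two universal vertices used by Saunders and Selinger \cite{SS}. Parity arguments also punish stray moves in the reductions to poset games of Grier \cite{Grier}, who starts from \nk, and Hashimoto \cite{Hashimoto}. What we add is an encoding of independence as a parity, together with a graph in which that parity governs the play.

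\begin{Ruleset}[\cite{BT}]
A position of \fc\ is a simple graph with colored vertices. On their turn, a player picks a vertex $v$ and a neighbor of a different color, and gives that neighbor's color to the whole monochromatic connected component containing $v$.
\end{Ruleset}

Contracting each monochromatic component to a vertex does not change the game, and we do so after every move. A connected position with two colors is then a properly colored bipartite graph, in which \emph{playing} a vertex merges it with all of its neighbors. The game ends when one vertex is left. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

\section{Results}\label{sec:results}

A star with at least one leaf is in $\Nclass$, since playing its center ends the game.

Let $T_{p,d}$ consist of a center $w$, together with $p$ \emph{pendants} (leaves adjacent to $w$) and $d$ \emph{diamonds} ($4$-cycles through $w$ that are otherwise disjoint). The next lemma is part of Theorem 2.2 of \cite{BT}; we include its proof.

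\begin{Lemma}\label{lemma:diamonds}
For $d\geq 1$, the two-colored position $T_{p,d}$ is in $\Pclass$ if and only if $p$ is even.
\end{Lemma}

\begin{proof}
We use induction on the number of vertices. Playing $w$ leaves a star with $d$ leaves. Playing a pendant removes it, and playing any other vertex turns its diamond into a pendant. So every option is either a star with at least one leaf, or some $T_{p\pm1,d'}$ with $d'\geq1$. If $p$ is even, all of these are in $\Nclass$. If $p$ is odd, the option $T_{p-1,d}$ is in $\Pclass$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We reduce from the following game. Schaefer \cite{Schaefer} proved that deciding whether its first player wins on a given graph is PSPACE-complete.

\begin{Ruleset}
\nk\ is played on a simple graph $H=(V,E)$. A position is an independent set $S\subseteq V$, initially empty. A move adds one new vertex to $S$, and must leave $S$ independent.
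\end{Ruleset}

Given $H$, form a list $L$ of subsets of $V$, keeping repeated sets as separate entries. It contains
\begin{itemize}
\item the set $\{u,v\}$ for each edge $uv$,
\item the two sets $N(v)$ and $N[v]$ for each vertex $v$, and
\item the set $\{v\}$ for each vertex $v$ of even degree.
\end{itemize}
If this gives an even number of entries, append the empty set. For $S\subseteq V$, let $p(S)$ be the number of entries of $L$ disjoint from $S$. In particular, $p(\emptyset)$ is odd.

\begin{Lemma}\label{lemma:parity}
Let $S$ be independent in $H$ and let $v\in V\setminus S$. Then $p(S\cup\{v\})\equiv p(S)\pmod 2$ if and only if $S\cup\{v\}$ is independent.
\end{Lemma}

\begin{proof}
Suppose that $v$ has $j$ neighbors in $S$. The difference $p(S)-p(S\cup\{v\})$ counts the entries that contain $v$ and are disjoint from $S$. These are as follows.
\begin{itemize}
\item There are $\deg v-j$ edges.
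\item Each of the $j$ neighbors $u\in S$ contributes $N(u)$, since $S$ is independent, but not $N[u]$. Each neighbor $u\notin S$ contributes both of $N(u)$ and $N[u]$ or neither.
\item There is the entry $\{v\}$ if $\deg v$ is even.
\item There is the entry $N[v]$ if $j=0$.
\end{itemize}
Modulo $2$, the first three items add up to $(\deg v-j)+j+(\deg v+1)\equiv 1$. So the total is even exactly when $j=0$.
\end{proof}

Adding vertices one at a time, we see that $p(S)$ is odd for every independent set $S$.

\begin{Theorem}\label{thm:complexity}
For every $k\geq2$, deciding whether a \fc\ position with at most $k$ colors is in $\Nclass$ is PSPACE-complete. The same is true with no bound on the number of colors. Hardness holds already for connected, properly two-colored graphs of radius two.
\end{Theorem}

\begin{proof}
With any number of colors, each move lowers the number of monochromatic components. A game on $n$ vertices therefore lasts fewer than $n$ moves, and a depth-first search of the game tree uses polynomial space.

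For hardness, let $H=(V,E)$ be an instance of \nk. For each $S\subseteq V$ we build a graph $G_S$ (Fig.~\ref{fig:reduction}). Begin with $T_{p(S),2}$, with center $w$ and one pendant $t_A$ for each entry $A$ of $L$ disjoint from $S$. Add the vertices of $V\setminus S$, and join each $t_A$ to the members of $A$. Finally, add a vertex $h$ adjacent to $w$ and to all of $V\setminus S$.

Color the neighbors of $w$ black and all other vertices white. This is a proper two-coloring, and every vertex is within distance two of $w$. The graph $G_\emptyset$ has size linear in that of $H$ and can be built in polynomial time.

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.9,
  wh/.style={circle,draw,fill=white,inner sep=2.5pt},
  bl/.style={circle,draw,fill=black,inner sep=2.5pt}]
\node[bl,label=left:{$h$}] (h) at (0,0) {};
\node[wh,label=above:{$u$}] (u) at (1.5,0.8) {};
\node[wh,label=below:{$v$}] (v) at (1.5,-0.8) {};
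\node[bl,label=above:{the vertices $t_A$}] (t1) at (3.8,1.6) {};
\node[bl] (t2) at (3.8,0.8) {};
\node[bl] (t3) at (3.8,0) {};
\node[bl] (t4) at (3.8,-0.8) {};
\node[bl] (t5) at (3.8,-1.6) {};
\node[wh,label=above:{$w$}] (w) at (6,0) {};
\node[bl] (a1) at (6.9,1.2) {};
\node[bl] (b1) at (7.4,0.4) {};
\node[wh] (z1) at (8.3,1.6) {};
\node[bl] (a2) at (6.9,-1.2) {};
\node[bl] (b2) at (7.4,-0.4) {};
\node[wh] (z2) at (8.3,-1.6) {};
\draw (u)--(h)--(v);
\foreach \i in {1,2,3,4} {\draw (u)--(t\i);}
\foreach \i in {2,3,4,5} {\draw (v)--(t\i);}
\foreach \i in {1,2,3,4,5} {\draw (w)--(t\i);}
\draw (w)--(a1)--(z1)--(b1)--(w);
\draw (w)--(a2)--(z2)--(b2)--(w);
\draw (h) .. controls (0.3,-3.1) and (5.7,-3.1) .. (w);
\end{tikzpicture}
\caption{The position $G_\emptyset$ when $H$ is a single edge $uv$. Here $L$ consists of $\{u\}$, $\{v\}$, and three copies of $\{u,v\}$.}
\label{fig:reduction}
\end{figure}

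For any $S$, playing $h$ in $G_S$ merges $h$ and $V\setminus S$ into $w$, which leaves $T_{p(S),2}$. Playing $v\in V\setminus S$ merges $v$, and every $t_A$ with $v\in A$, into $h$. This gives $h$ no new neighbors, so the result is $G_{S\cup\{v\}}$.

Now let $S$ be independent, so that $p=p(S)$ is odd. Call a move in $G_S$ \emph{faithful} if it plays a vertex $v\in V\setminus S$ with $S\cup\{v\}$ independent. Every other move leads to a position in $\Nclass$, as we check using Lemma~\ref{lemma:diamonds}.
\begin{itemize}
\item Playing $h$ leaves $T_{p,2}\in\Nclass$.
\item Playing $w$ merges all of the black vertices. This leaves a star with at least two leaves, which is in $\Nclass$.
\item Playing $t_A$ merges $t_A$ and the members of $A$ into $w$. The reply $h$ leaves $T_{p-1,2}\in\Pclass$.
\item Playing a diamond vertex other than $w$ turns that diamond into a pendant. The reply $h$ leaves $T_{p+1,1}\in\Pclass$.
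\item Playing $v\in V\setminus S$ with $S'=S\cup\{v\}$ not independent leaves $G_{S'}$, and $p(S')$ is even by Lemma~\ref{lemma:parity}. The reply $h$ leaves $T_{p(S'),2}\in\Pclass$.
\end{itemize}

Hence $G_S\in\Nclass$ if and only if some faithful move leads to a position $G_{S\cup\{v\}}\in\Pclass$. The faithful moves are exactly the moves of \nk\ from $S$. By induction on $|V\setminus S|$, the position $G_S$ has the same outcome class as the \nk\ position $S$. In particular, $G_\emptyset\in\Nclass$ if and only if the first player wins \nk\ on $H$. Since $G_\emptyset$ uses only two colors, this proves hardness for every $k\geq 2$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

The radius in Theorem~\ref{thm:complexity} is the first at which the two-color game is nontrivial, because a bipartite graph of radius one is a star.

If $L$ is viewed as a hypergraph, the construction forces each player to delete a vertex of even degree along with the hyperedges containing it. This extends one of the vertex deletion games that Nowakowski and Ottaway \cite{NO} studied on graphs, and Lemma~\ref{lemma:parity} shows that the hypergraph version can simulate \nk.

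Our graphs have vertices of large degree and are in general not planar, so the proof does not address the following questions. The first was posed in \cite{BT}.

\begin{Open}
Can the winner of \fc\ be found in polynomial time on trees, or on planar graphs?
\end{Open}

\begin{Open}
Does \fc\ remain PSPACE-complete on properly two-colored graphs of bounded degree?
\end{Open}

\begin{thebibliography}{9}

\bibitem{ANW}
M.~H. Albert, R.~J. Nowakowski, and D.~Wolfe.
\emph{Lessons in Play: An Introduction to Combinatorial Game Theory}.
A~K Peters, 2007.

\bibitem{BT}
K.~Burke and C.~Tennenhouse.
Vexing vexillological logic.
\emph{International Journal of Game Theory}, 2024.
Our references are to the preprint, arXiv:2212.10631.

\bibitem{CJMS}
R.~Clifford, M.~Jalsenius, A.~Montanaro, and B.~Sach.
The complexity of flood filling games.
arXiv:1001.4420, 2010.

\bibitem{FW}
R.~Fleischer and G.~J. Woeginger.
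An algorithmic analysis of the Honey-Bee game.
\emph{Theoretical Computer Science}, 452:75--87, 2012.

\bibitem{Grier}
D.~Grier.
Deciding the winner of an arbitrary finite poset game is PSPACE-complete.
In \emph{ICALP 2013}, volume 7965 of \emph{Lecture Notes in Computer Science}, pages 497--503. Springer, 2013.

\bibitem{Hashimoto}
K.~Hashimoto.
The two-level poset game is PSPACE-complete.
arXiv:2610.19558, 2026.

\bibitem{NO}
R.~J. Nowakowski and P.~Ottaway.
Vertex deletion games with parity rules.
\emph{Integers}, 5(2):A15, 2005.

\bibitem{SS}
E.~J. Saunders and P.~Selinger.
Paintbucket on graphs is PSPACE-complete.
arXiv:2411.19373, 2024.

\bibitem{Schaefer}
T.~J. Schaefer.
On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\end{thebibliography}

\end{document}
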